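# A square-root law for the deviation of proportional slicing from the equilibrium between competing tenants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Guijarro, Vidal and Pla in which $S$ network slice tenants spread their shares of a network over its cells in order to attract subscribers. Those authors proposed a proportional solution and found numerically that it approximates the Nash equilibrium closely. We determine how far this accuracy extends. At every pure equilibrium, the subscription ratio of each cell is within a factor $(1+\sqrt S)/2$ of the predicted one. For every $S\ge2$, this factor is approached in both directions as the user sensitivity tends to zero, by two-cell networks with a unique pure equilibrium. For each fixed sensitivity, we find the exact asymptotics as $S\to\infty$, including leading constants, of the worst underestimate and overestimate in a cell, and of the worst underestimate of the total number of subscribers. All three grow as powers of $S$, and the last one changes regime at sensitivity $(\sqrt5-1)/2$. For a small tenant's fraction of subscribers, the error factor is unbounded even with two tenants. At a fixed sensitivity, unbounded errors require the largest share to tend to one.

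## I. Introduction

Network slicing lets several operators serve their customers over one radio access network. Each operator, called a Network Slice Tenant (NST), holds a share of the network. It splits this share into weights, one per cell, and the Infrastructure Provider (InP) divides each cell in proportion to the weights it receives. If users subscribe according to the quality they are offered, the choice of weights is a game.

Guijarro, Vidal and Pla [1] formulated this game and proposed that each NST should weight the cells in proportion to their numbers of subscribers. This *proportional solution* satisfies the equilibrium conditions when all cells have the same normalized capacity. For heterogeneous cells it was tested on random scenarios with two or four NSTs and shares of at least $0.1$. The 95th percentile of the relative deviation stayed below $0.32\,\%$ for the subscription ratios and below $4.2\,\%$ for the NSTs' fractions of subscribers.

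We ask what guarantee can replace these experiments. The proportional solution gives each NST exactly its share of every cell, as static slicing does. The answer therefore also tells how many subscribers strategic slicing can add to static slicing. Our contributions are as follows.

1. At every pure equilibrium, the proportional solution predicts each subscription ratio, and the largest NST's fraction of subscribers, within a factor $(1+\sqrt S)/2$.
2. For every $S\ge2$, this is the best factor that holds for all user sensitivities. It is also the supremum of the gain in total subscribers over static slicing.
3. For each fixed sensitivity, we obtain the exponent and the leading constant, as $S\to\infty$, of the worst deviations of the subscription ratio and of the largest gain in total subscribers.
4. No bound in terms of $S$ and the sensitivity exists for a small NST's fraction of subscribers or revenue. A bound does exist in terms of the sensitivity and the largest share.

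Section II reviews related work, and Section III describes the model. Section IV analyzes the equilibria and gives the upper bounds. Section V constructs the networks used for the lower bounds. Section VI presents the tight results, and Section VII concludes.

## II. Related work

The closest work is [1], from which we take the model, the proportional solution and the indicators of accuracy. It gives no worst-case bound for heterogeneous cells. The argument of its Proposition 5 yields a factor $S^{1/(1+\alpha)}$ for the subscription ratio, where $\alpha$ is the user sensitivity, and hence a factor $S$ over all sensitivities. That argument does not use the equilibrium conditions. The same authors later tested the subscription model by simulating mobility and radio propagation [2], which concerns a different source of error. Datar, Altman and Le Cadre [3] study a related competition with resource pricing. To our knowledge, the worst-case deviations considered here have not been determined before.

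As regards the comparison with static slicing, Caballero et al. [4] consider tenants with fixed sets of users. They prove that no tenant is worse off at an equilibrium than under static slicing, and they measure the gain by simulation. Zheng et al. [5] analyze the multiplexing gain under stochastic loads. In the present game the NSTs differ only in their shares, and the gain is purely strategic.

As regards proportional-share markets in general, strategic effects are known to be small in suitably large markets [6], [7]. Proposition 4 is in that spirit. For linear utilities, Zhang [8] showed that the worst efficiency loss is of the order of the square root of the number of players. That result compares an equilibrium with a social optimum under player-specific valuations. We compare it with the proportional solution, with a demand that is common to all players.

Two of our tools are standard. Expressing first-order conditions through resource fractions follows the share-function approach to contests [9]. The single-crossing criterion for majorization and Karamata's inequality can be found in [10].

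## III. Model

We recall the model of [1]. Table 1 lists the main notation. The superscript $(j)$ is omitted when the cell is clear.

**Table 1. Summary of notation**

| Symbol | Meaning |
|---|---|
| $S$, $N=S-1$ | Number of NSTs, number of NSTs other than NST 1 |
| $s_i$, $\omega_i^{(j)}$ | Share of NST $i$, its weight in cell $j$ |
| $n^{(j)}$, $\gamma^{(j)}$ | Number of users and normalized capacity of cell $j$ |
| $\alpha$, $\beta=\alpha/(1+\alpha)$ | User sensitivity parameters |
| $x_i^{(j)}$, $\rho_i^{(j)}$ | NST $i$'s fractions of the resources and of the subscribers |
| $\sigma^{(j)}$, $t^{(j)}=n^{(j)}\sigma^{(j)}$ | Subscription ratio and number of subscribers |

### A. System model

The network has finitely many cells and $S\ge2$ NSTs, with shares $s_1\ge\dots\ge s_S>0$ that add up to one. NST $i$ chooses weights $\omega_i^{(j)}>0$ with $\sum_j\omega_i^{(j)}\le s_i$. It receives the fraction
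$$x_i^{(j)}=\frac{\omega_i^{(j)}}{\sum_k\omega_k^{(j)}}$$
of cell $j$. We call the probability vector $\mathbf x^{(j)}$ the *split* of the cell.

### B. Economic model

Cell $j$ has $n^{(j)}>0$ users, treated as a continuum, and a normalized capacity $\gamma^{(j)}\in(0,\infty]$. Users choose an NST, or no subscription, by a logit rule with sensitivity $\alpha>0$. The fraction $q_i$ of the users of a cell who choose NST $i$ satisfies
$$\frac{q_i}{1-\sigma}=\Big(\frac{\gamma x_i}{q_i}\Big)^{\alpha},\qquad \sigma=\sum_i q_i .$$
Let $A(\mathbf x)=\sum_i x_i^\beta$. Solving for $q_i$ gives $q_i=\sigma\rho_i$, where [1, Propositions 1 and 4]
$$\sigma=\gamma^\beta A(\mathbf x)(1-\sigma)^{1-\beta},\qquad \rho_i=\frac{x_i^\beta}{A(\mathbf x)}. \tag{1}$$
The value $\gamma=\infty$ stands for the case of [1] in which all users subscribe, so that $\sigma=1$. We then call the cell *saturated*.

## IV. Game model and analysis

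All NSTs charge the same price, which we set to one. NST $i$ maximizes its revenue $\Pi_i=\sum_j n^{(j)}q_i^{(j)}$. Throughout, *equilibrium* means pure Nash equilibrium.

The proportional solution has the form $\omega_i^{(j)}=s_iy^{(j)}$, where $y^{(j)}$ is the fraction of all subscribers who are in cell $j$. Its split is $\mathbf s$ in every cell. We mark its predictions with a tilde, so $\tilde\sigma^{(j)}$ and $\tilde\rho_i$ are given by (1) with $\mathbf x=\mathbf s$. They do not depend on the $y^{(j)}$. Our lower bounds therefore apply to every rule of this form, however it weights the cells.

We define the worst-case deviations
$$\Delta_{\rm under}=\sup\frac{\sigma^{(j)}}{\tilde\sigma^{(j)}},\qquad
\Delta_{\rm over}=\sup\frac{\tilde\sigma^{(j)}}{\sigma^{(j)}},\qquad
\Delta_{\rm net}=\sup\frac{\sum_jn^{(j)}\sigma^{(j)}}{\sum_jn^{(j)}\tilde\sigma^{(j)}}.$$
The suprema range over all networks with given $S$ and $\beta$, all their equilibria and all cells.

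For each cell, let
$$\theta=\frac{1-\sigma}{1-\beta\sigma}\in[0,1),\qquad m_i=\theta x_i+(1-\theta)\rho_i. \tag{2}$$
Note that $\sum_im_i=1$. The propositions below are proved in the Appendix.

**Proposition 1.** *A profile of weights is an equilibrium if and only if every NST uses its whole share and there are $\lambda_i>0$ such that*
$$\lambda_i\,\omega_i^{(j)}=t^{(j)}\rho_i^{(j)}\big(1-m_i^{(j)}\big)\qquad\text{for all } i,j. \tag{3}$$
*At an equilibrium, $\lambda_i$ is nondecreasing in $i$, while $x_i^{(j)}$ and $m_i^{(j)}$ are nonincreasing in $i$. NSTs with equal shares choose equal weights.*

Condition (3) shows where the deviation comes from. In a cell with little capacity, $\theta\approx1$, so an NST that holds almost all the resources gains little from extra weight. In a saturated cell, $m_1=\rho_1$, which can be far below $x_1$. A large NST therefore moves weight towards saturated cells. The other cells are then split more evenly, and more of their users subscribe.

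To bound this effect, we compare every cell with a fictitious cell of vanishing capacity. Let $\psi(x)=x^{1-\beta}/(1-x)$, an increasing bijection from $(0,1)$ onto $(0,\infty)$. Given an equilibrium, its *reference split* is the probability vector $\mathbf x^*$ for which $\lambda_i\psi(x_i^*)$ does not depend on $i$. It exists and is unique, because $\sum_i\psi^{-1}(C/\lambda_i)$ increases continuously from $0$ to $S$ with $C$. Its entries are nonincreasing.

We also write
$$P(\mathbf x)=\sum_{i\ge2}\Big(\frac{x_i}{x_1}\Big)^{\beta},\qquad\text{so that}\qquad A=x_1^\beta(1+P),\quad \rho_1=\frac1{1+P}. \tag{4}$$
The next proposition says that no cell is split more evenly than the reference, and limits how much less evenly a cell can be split.

**Proposition 2.** *At every equilibrium, the split $\mathbf x$ of each cell has the following properties.*

1. *It majorizes $\mathbf x^*$, that is, $\sum_{i\le k}x_i\ge\sum_{i\le k}x_i^*$ for all $k$. Moreover, $m_1\le x_1^*$.*
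2. *$P(\mathbf x)\ge P(\mathbf x^*)^2/N$.*

These properties lead to the main upper bound. Let
$$K_S=\frac{1+\sqrt S}{2}.$$

**Proposition 3.** *At every equilibrium and in every cell, both $\sigma^{(j)}/\tilde\sigma^{(j)}$ and $\rho_1^{(j)}/\tilde\rho_1$ lie in $[1/K_S,K_S]$. In particular, $\Delta_{\rm under}$, $\Delta_{\rm over}$ and $\Delta_{\rm net}$ are at most $K_S$.*

They also give a bound that does not involve $S$.

**Proposition 4.** *At every equilibrium, all the ratios $\sigma^{(j)}/\tilde\sigma^{(j)}$ and $\rho_i^{(j)}/\tilde\rho_i$ lie between $(1-s_1)^{2\alpha}$ and $(1-s_1)^{-2\alpha}$.*

## V. Setup of the worst-case networks

All our lower bounds use two cells, one large NST and $N$ equal small ones. We choose the equilibrium first and then recover the network.

When the small NSTs use equal weights, a split is described by $z=x_2/x_1\in(0,1]$:
$$x_2=\frac{z}{1+Nz},\qquad \rho_2=\frac{z^\beta}{1+Nz^\beta}.$$
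For $\theta\in[0,1]$, put $m_2=\theta x_2+(1-\theta)\rho_2$, so that $x_2\le m_2\le\rho_2\le1/S$. By (3), the quantity
$$\kappa(z,\theta)=z^{1-\beta}\,\frac{Nm_2}{1-m_2} \tag{5}$$
equals $\lambda_1/\lambda_2$ in every cell. For fixed $\theta$, it is an increasing bijection of $(0,1]$ onto itself.

**Proposition 5.** *For $j=1,2$, choose $z^{(j)}\in(0,1)$, $\theta^{(j)}\in[0,1)$ and $t^{(j)}>0$, subject to $\kappa(z^{(1)},\theta^{(1)})=\kappa(z^{(2)},\theta^{(2)})$. There is a two-cell network with $s_1>s_2=\dots=s_S$ that has an equilibrium with these values. Its share ratio $z^{(0)}=s_2/s_1$ is given by*
$$\frac1{z^{(0)}}=\frac{v^{(1)}/z^{(1)}+v^{(2)}/z^{(2)}}{v^{(1)}+v^{(2)}},\qquad v^{(j)}=t^{(j)}\rho_2^{(j)}\big(1-m_2^{(j)}\big). \tag{6}$$
*Cell $j$ has finite capacity if $\theta^{(j)}>0$. If $\alpha^2<S$, the network has no other equilibrium.*

Table 2 gives an instance that can be checked by hand. Condition (3) holds with $\lambda_1=1.2\cdot2659$ and $\lambda_i=48\cdot2659$ for $i\ge2$. At the unique equilibrium, cell 2 has about $16\,\%$ more subscribers than predicted.

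**Table 2. An equilibrium for $S=4$, $\alpha=1$, $\mathbf s=(2575,28,28,28)/2659$**

| Cell | $n$ | $\gamma$ | $2659\,\boldsymbol\omega$ | $m_2$ | $\sigma$ | $\tilde\sigma$ | $\rho_2$ | $\tilde\rho_2$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 16900 | $\infty$ | $(2500,25,25,25)$ | $1/13$ | $1$ | $1$ | $1/13$ | $\approx0.0794$ |
| 2 | 13100 | $9/2227$ | $(75,3,3,3)$ | $1/25$ | $12/131$ | $\approx0.0788$ | $1/8$ | $\approx0.0794$ |

## VI. Results and discussion

### A. Arbitrary user sensitivity

The factor in Proposition 3 cannot be reduced for any number of NSTs.

**Proposition 6.** *For every $S\ge2$, each of $\Delta_{\rm under}$, $\Delta_{\rm over}$ and $\Delta_{\rm net}$ tends to $K_S$ as $\beta\to0$. So do the suprema of $\rho_1^{(j)}/\tilde\rho_1$ and of its reciprocal. These limits are approached by two-cell networks with finite capacities and a unique equilibrium.*

The best guarantee that is valid for all sensitivities is thus a factor of about $1.207$ for two NSTs, $3/2$ for four, and $2$ for nine.

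### B. Fixed user sensitivity

The deviations are also unbounded when the sensitivity is held fixed. Let
$$\eta=(1-\beta)(2-\beta),\qquad d=\beta+\eta=1+(1-\beta)^2 .$$
Note that $\eta>1$ if and only if $\alpha<(\sqrt5-1)/2$. We write $f\sim g$ if $f/g\to1$, and we set $0^0=1$.

**Proposition 7.** *Fix $\beta\in(0,1)$. As $S\to\infty$,*
$$\Delta_{\rm under}\sim\Big(\frac{S^{1-\beta}}4\Big)^{\frac1{2-\beta}}, \tag{7}$$
$$\Delta_{\rm over}\sim\frac12\Big(\frac{\beta^\beta(1-\beta)^\beta\eta^\eta}{d^{\,d}}\,S^{1-\beta}\Big)^{\frac12}, \tag{8}$$
$$\Delta_{\rm net}\sim
\begin{cases}
\dfrac1d\Big(\beta^\beta(\eta-1)^{\eta-1}S^{(1-\beta)^2}\Big)^{\frac1d}, & \eta>1,\\[3mm]
\dfrac{\beta^{\frac{\beta}{1+\beta}}}{1+\beta}\Big(\dfrac{(1-\eta)^{1-\eta}}{(2-\eta)^{2-\eta}}\,S^{1-\beta}\Big)^{\frac1{(2-\beta)(1+\beta)}}, & \eta\le1 .
\end{cases} \tag{9}$$
*Each expression is attained asymptotically by two-cell networks with a unique equilibrium.*

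Table 3 gives the exponents in terms of $\alpha$. All of them are smaller than the exponent $1/(1+\alpha)$ that is available without the equilibrium conditions.

**Table 3. Exponent of $S$ in the worst-case deviations**

| Deviation | Exponent |
|---|---|
| Underestimate in a cell | $1/(2+\alpha)$ |
| Overestimate in a cell | $1/(2+2\alpha)$ |
| Underestimate of the total, $\alpha<(\sqrt5-1)/2$ | $1/\big(1+(1+\alpha)^2\big)$ |
| Underestimate of the total, $\alpha\ge(\sqrt5-1)/2$ | $(1+\alpha)/\big((2+\alpha)(1+2\alpha)\big)$ |

The change of regime is visible in the networks that attain (9), which have one saturated cell and one cell of very low capacity. Above the threshold, the small NSTs together keep a fraction $(1-\eta)/(2-\eta)$ of the subscribers in the saturated cell. Below it, their fraction tends to zero.

### C. Small tenants

Proposition 3 covers the fraction of subscribers of the largest NST only. It cannot be extended to the others.

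**Proposition 8.** *For every $S\ge2$ and $\beta\in(0,1)$, there are two-cell networks with an equilibrium at which $\rho_2^{(2)}/\tilde\rho_2$, $\tilde\rho_2/\rho_2^{(1)}$ and $\Pi_2/\tilde\Pi_2$ are all arbitrarily large. The equilibrium is unique if $\alpha^2<S$.*

These results are compatible with the percentiles reported in [1]. Our lower bounds use shares that tend to zero, which lie outside the random scenarios sampled there. They describe an incumbent that shares a network with small entrants. By Proposition 4, at a fixed sensitivity only such a dominant NST can make the error factors diverge.

## VII. Conclusions

We have determined the worst-case accuracy of the proportional solution as a prediction of equilibrium subscriptions.

- Over all sensitivities, the worst error factor for a subscription ratio is exactly $(1+\sqrt S)/2$. This is also the supremum of the gain in total subscribers over static slicing.
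- At each fixed sensitivity, the worst errors grow with $S$ as in (7)–(9). No constant-factor guarantee holds for all networks.
- A small NST's revenue can be underestimated by any factor, even with two NSTs.
- At a fixed sensitivity, the error factors are bounded if the largest share stays away from one, and they tend to one as that share tends to zero.

## Appendix. Proofs

### A. Lemmas

**Lemma 1.** *In a cell with split $\mathbf x$, the ratio $\sigma/\tilde\sigma$ lies between $1$ and $A(\mathbf x)/A(\mathbf s)$. If $\gamma<\infty$, then*
$$\frac{\sigma}{\tilde\sigma}=\frac{A(\mathbf x)}{A(\mathbf s)}\Big(\frac{1-\sigma}{1-\tilde\sigma}\Big)^{1-\beta}. \tag{10}$$

*Proof.* If $\gamma=\infty$, the ratio is $1$. Otherwise (10) follows from (1). Its last factor is at most $1$ when $\sigma\ge\tilde\sigma$, and at least $1$ when $\sigma\le\tilde\sigma$. ∎

**Lemma 2.** *Fix a cell, and let $u_i=\log\omega_i$ and $M=\max(1,\alpha)$. Then*
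$$\frac{\partial\log q_i}{\partial u_k}=\beta(\mathbf 1_{i=k}-m_k),\qquad 0<\frac{\partial m_i}{\partial u_i}\le M\,m_i(1-m_i).$$

*Proof.* From (1),
$$\frac{\partial\log\rho_i}{\partial u_k}=\beta(\mathbf 1_{i=k}-\rho_k),\qquad \frac{\partial\log A}{\partial u_k}=\beta(\rho_k-x_k),\qquad \frac{\mathrm d\log\sigma}{\mathrm d\log A}=\theta .$$
These give the first formula. Since $\mathrm d\theta/\mathrm d\log\sigma=-(1-\theta)/(1-\beta\sigma)$, we also get
$$\frac{\partial m_i}{\partial u_i}=\theta x_i(1-x_i)+\beta(1-\theta)\rho_i(1-\rho_i)+\frac{\beta}{1-\beta\sigma}\,\theta(1-\theta)(x_i-\rho_i)^2>0 .$$
The upper bound follows from $\beta/(1-\beta\sigma)\le\alpha$ and the identity
$$m_i(1-m_i)=\theta x_i(1-x_i)+(1-\theta)\rho_i(1-\rho_i)+\theta(1-\theta)(x_i-\rho_i)^2 .\qquad∎$$

**Lemma 3.** *If all NSTs use their whole shares, then $\mathbf s$ is a convex combination of the $\mathbf x^{(j)}$, and*
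$$\frac{\mathbf s}{s_1}=\sum_j\frac{\omega_1^{(j)}}{s_1}\,\frac{\mathbf x^{(j)}}{x_1^{(j)}}. \tag{11}$$
*Hence $A(\mathbf s)\ge\min_jA(\mathbf x^{(j)})$ and $P(\mathbf s)\ge\min_jP(\mathbf x^{(j)})$.*

*Proof.* Both representations restate $s_i=\sum_j\omega_i^{(j)}$. In the first, the coefficient of $\mathbf x^{(j)}$ is $\sum_i\omega_i^{(j)}$. The inequalities follow from the concavity of $x\mapsto x^\beta$. ∎

### B. Proof of Proposition 1

By Lemma 2, $\partial q_i/\partial\omega_i=\beta(q_i/\omega_i)(1-m_i)$, which is the first derivative in [1, Proposition 7]. By the same lemma, both $q_i/\omega_i$ and $1-m_i$ are positive and decreasing in $\omega_i$. Thus $\Pi_i$ is increasing and concave in NST $i$'s weights. Since weights are positive, a best response is characterized by a binding budget and equal marginal revenues in all cells. This is (3).

Within a cell, (3) implies that
$$\lambda_i\,\frac{x_i^{1-\beta}}{1-m_i}\quad\text{does not depend on } i. \tag{12}$$
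Also, $m_i=\theta x_i+(1-\theta)x_i^\beta/A$ is the same increasing function of $x_i$ for all NSTs. Hence, in every cell, $x_i>x_k$ if and only if $\lambda_i<\lambda_k$. Summing the weights over the cells shows that this holds if and only if $s_i>s_k$. ∎

### C. Proof of Proposition 2

*Part 1.* By (12), there is $\Lambda>0$ such that
$$\frac{x_i^{1-\beta}}{1-m_i}=\Lambda\,\psi(x_i^*)\qquad\text{for all } i. \tag{13}$$
We first show that $\Lambda\le1$. Suppose that $\Lambda>1$. Then
$$m_i-x_i>1-x_i-\frac{x_i^{1-\beta}}{\psi(x_i^*)}=k_i\,(x_i^*-x_i),$$
where
$$k_i=1+\frac{1-\beta}{\psi(x_i^*)}\int_0^1\big(ux_i+(1-u)x_i^*\big)^{-\beta}\,\mathrm du .$$
Both splits are nonincreasing in $i$, so $k_i$ is positive and nondecreasing.

The numbers $m_i-x_i=(1-\theta)x_i(x_i^{\beta-1}/A-1)$ add up to zero. They are nonpositive up to some index $r\ge1$ and nonnegative after it. Therefore
$$0=\sum_i(x_i^*-x_i)<\sum_i\frac{m_i-x_i}{k_i}=\sum_i(m_i-x_i)\Big(\frac1{k_i}-\frac1{k_r}\Big)\le0,$$
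a contradiction.

Now rewrite (13) as
$$\frac{\psi(x_i)}{\psi(x_i^*)}=\Lambda(1+g_i),\qquad g_i=(1-\theta)\frac{x_i}{1-x_i}\Big(1-\frac{x_i^{\beta-1}}{A}\Big).$$
If $x_i>x_i^*$, then $g_i>0$, because $\Lambda\le1$. For $l<i$ we then have $g_l\ge g_i$, and so $x_l>x_l^*$. The positive entries of $\mathbf x-\mathbf x^*$ thus come first. Since all entries add up to zero, every partial sum is nonnegative.

In particular $x_1\ge x_1^*$. Together with $\Lambda\le1$, (13) gives $1-m_1\ge1-x_1^*$.

*Part 2.* For $i\ge2$, let $\zeta_i=x_i^*/x_1^*$, $p_i^*=\zeta_i^\beta$ and $p_i=(x_i/x_1)^\beta$. These numbers lie in $(0,1]$. Denote their sums by $Z^*$, $P^*$ and $P$, respectively. Since $x_k/x_1\le p_k$ for all $k\ge2$,
$$\frac{1-x_i}{1-x_1}=1+\frac{1-x_i/x_1}{\sum_{k\ge2}x_k/x_1}\ \ge\ 1+\frac{1-p_i}{P}=\frac{1-\rho_i}{1-\rho_1}.$$
By (2), $(1-m_i)/(1-m_1)$ lies between these two ratios. Dividing (13) for NST $i$ by (13) for NST 1 therefore gives
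$$\Big(\frac{p_i}{p_i^*}\Big)^{\frac{1-\beta}{\beta}}\ \ge\ \frac{1+(1-p_i)/P}{1+(1-\zeta_i)/Z^*}. \tag{14}$$

Let $\bar p=P^*/N\le1$, and suppose that $P<\bar pP^*$. Then some $i\ge2$ has $p_i<\bar p\,p_i^*$. For this $i$,
$$P^*\Big(1+\frac{1-p_i}P\Big)\ge P^*+\frac{1-p_i}{\bar p}\ge 1+P^*-p_i^*\ge1+Z^*-\zeta_i=Z^*\Big(1+\frac{1-\zeta_i}{Z^*}\Big).$$
The right side of (14) is thus at least $Z^*/P^*$. By convexity $Z^*\ge N\bar p^{1/\beta}$, so $Z^*/P^*\ge\bar p^{(1-\beta)/\beta}$. Now (14) gives $p_i\ge\bar p\,p_i^*$, a contradiction. ∎

### D. Proof of Proposition 3

Differentiation shows that
$$\max_{p\ge0}\frac{1+Np}{1+Np^2}=K_S,\qquad\text{attained at } p=\frac1{1+\sqrt S}. \tag{15}$$
Let $\mathbf x$ be either the split of a cell or $\mathbf s$. By Proposition 2 and Lemma 3, $\mathbf x$ majorizes $\mathbf x^*$ and $P(\mathbf x)\ge P(\mathbf x^*)^2/N$.

Majorization gives $x_1\ge x_1^*$. It also gives $A(\mathbf x)\le A(\mathbf x^*)$, by Karamata's inequality for the concave function $x^\beta$. Using (4), and (15) with $p=P(\mathbf x^*)/N$, we obtain
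$$1\le\frac{A(\mathbf x^*)}{A(\mathbf x)}\le\frac{1+P(\mathbf x^*)}{1+P(\mathbf x)}\le K_S .$$
Hence $A(\mathbf x^{(j)})$ and $A(\mathbf s)$ differ by a factor of at most $K_S$, and so do $1+P(\mathbf x^{(j)})$ and $1+P(\mathbf s)$. Lemma 1 and (4) complete the proof. ∎

### E. Proof of Proposition 4

By Propositions 1 and 2 and Lemma 3, $m_i^{(j)}\le m_1^{(j)}\le x_1^*\le s_1$. Let $r=(1-s_1)^{1/(1-\beta)}$. By (12), there are constants $C^{(j)}>0$ with
$$\omega_i^{(j)}=C^{(j)}\lambda_i^{-1/(1-\beta)}\big(1-m_i^{(j)}\big)^{1/(1-\beta)},$$
and the last factor lies in $[r,1]$. Dividing by the sum over the cells gives
$$\frac{\omega_i^{(j)}}{s_i}=\frac{C^{(j)}}{\sum_lC^{(l)}}\,\xi_i^{(j)},\qquad \xi_i^{(j)}\in[r,1/r].$$
In each cell, therefore,
$$\frac{x_i}{s_i}=\frac{\xi_i}{\sum_ks_k\xi_k}\in[r^2,r^{-2}],\qquad \frac{\rho_i}{\tilde\rho_i}=\frac{\xi_i^\beta}{\sum_k\tilde\rho_k\xi_k^\beta}\in[r^{2\beta},r^{-2\beta}].$$
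The first inclusion gives $A(\mathbf x)/A(\mathbf s)\in[r^{2\beta},r^{-2\beta}]$. Apply Lemma 1 and note that $r^{2\beta}=(1-s_1)^{2\alpha}$. ∎

### F. Proof of Proposition 5

*Construction.* In each cell, put $\sigma=(1-\theta)/(1-\beta\theta)$ and $n=t/\sigma$, and choose $\gamma$ so that (1) holds. It is finite when $\theta>0$.

Set $\omega_i^{(j)}=Cv^{(j)}$ for $i\ge2$ and $\omega_1^{(j)}=Cv^{(j)}/z^{(j)}$, where $C$ makes all the weights add up to one. Define $s_i=\sum_j\omega_i^{(j)}$. Then (6) holds. Condition (3) holds with $\lambda_i=1/C$ for $i\ge2$ and $\lambda_1=\kappa/C$, where $\kappa$ is the common value of (5).

*Uniqueness.* By Proposition 1, at any equilibrium the small NSTs use equal weights, and $z^{(j)}<1$. In a cell of given capacity, regard $\theta$, $\kappa$ and $f=q_2(1-m_2)$ as functions of $z\in(0,1]$. Let a prime denote the derivative with respect to $\log z$. It equals minus the derivative with respect to $u_1$.

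Since $1-m_1=Nm_2$ and $m_1\le1-m_2$, Lemma 2 gives
$$\tau:=\Big(\log\frac{m_2}{1-m_2}\Big)'\in(0,M],\qquad(\log\kappa)'=1-\beta+\tau,\qquad(\log f)'=\beta m_1-\tau m_2 .$$
In particular, each $z^{(j)}$ is an increasing function of the common value $\kappa\in(0,1]$.

Let $\nu=(1-\beta)/(1-\beta+M)$. Then
$$\big(\log(\kappa^\nu f/z)\big)'\le(1-\beta)+\beta m_1-1<0 .$$
Since $m_1\ge1/S\ge m_2$, we also have
$$\big(\log(\kappa^\nu f)\big)'\ge\nu(1-\beta+\tau)+\frac{\beta-\tau}S .$$
The right side is affine in $\tau$ and positive at $\tau=0$. It is positive at $\tau=M$ as well, because $(M-\beta)/(1-\beta)=\max(1,\alpha^2)<S$.

By (3), every equilibrium satisfies
$$\frac{s_2}{s_1}=\frac{\sum_jn^{(j)}\kappa^\nu f^{(j)}}{\sum_jn^{(j)}\kappa^\nu f^{(j)}/z^{(j)}}.$$
The numerator increases strictly with $\kappa$, and the denominator decreases. The shares therefore determine $\kappa$, and hence every $z^{(j)}$. They also determine the weights, since $\omega_2^{(j)}$ is proportional to $n^{(j)}f^{(j)}$. ∎

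### G. Proof of Proposition 6

Fix $S$, let $p=1/(1+\sqrt S)$, and let $\beta\to0$. We write $\asymp$ for equality up to positive factors that depend only on $S$. In Proposition 5, take
$$z^{(2)}=p^{1/\beta},\qquad\theta^{(2)}=1-z^{(2)},\qquad\theta^{(1)}=1-\beta,\qquad t^{(2)}=1,$$
and determine $z^{(1)}$ by equating the two values of $\kappa$. Both capacities are finite, and the equilibrium is unique for small $\beta$.

In cell 2 we have $z^{(2)}/S\le m_2\le2z^{(2)}$. Hence $\kappa\asymp(z^{(2)})^{2-\beta}$ and $\kappa^\beta\to p^2$. In cell 1 we have $\beta\rho_2\le m_2\le\rho_2$. Hence $\beta z^{(1)}/S\le\kappa\le Sz^{(1)}$ and $(z^{(1)})^\beta\to p^2$. It follows that $v^{(j)}\asymp t^{(j)}$.

A split with ratio $z$ has $1/\rho_1=1+Nz^\beta$ and $A=(1+Nz^\beta)/(1+Nz)^\beta\sim1+Nz^\beta$. In both cells $\sigma\to0$, and so $\tilde\sigma\to0$ by Proposition 3. Equation (10) now gives
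$$\frac{\sigma^{(j)}}{\tilde\sigma^{(j)}}\sim\frac{1+N(z^{(j)})^\beta}{1+N(z^{(0)})^\beta}=\frac{\tilde\rho_1}{\rho_1^{(j)}}. \tag{16}$$

First take $t^{(1)}=\beta$. By (6), $1/z^{(0)}\asymp\beta/z^{(1)}+1/z^{(2)}$, so $(z^{(0)})^\beta\to p^2$. By (15), the ratios (16) tend to $K_S$ in cell 2 and to $1$ in cell 1. The total number of subscribers tends to $1$, and its predicted value tends to $1/K_S$.

Next take $t^{(1)}=z^{(1)}$. Then $z^{(0)}\asymp z^{(2)}$, so $(z^{(0)})^\beta\to p$. The ratios (16) now tend to $1/K_S$ in cell 1.

Proposition 3 supplies the matching upper bounds. ∎

### H. Proof of Proposition 7

Here $\beta$ is fixed, and we consider sequences of networks and equilibria with $S\to\infty$. We write $f\lesssim g$ for $f\le(1+o(1))g$. All estimates are uniform over cells and NSTs. We abbreviate
$$Z_j=\sum_{i\ge2}\frac{x_i^{(j)}}{x_1^{(j)}},\qquad P_j=P(\mathbf x^{(j)}),\qquad e_j=1-m_1^{(j)},\qquad t_j=t^{(j)}.$$
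The quantities $Z_0$ and $P_0$ are defined in the same way from $\mathbf s$. By (2),
$$\frac{Z_j}{1+Z_j}\le e_j=\theta^{(j)}\frac{Z_j}{1+Z_j}+\big(1-\theta^{(j)}\big)\frac{P_j}{1+P_j}\le\frac{P_j}{1+P_j}. \tag{17}$$

**Step 1: equilibria with a dominant NST.** Assume that $\min_jZ_j\to0$. By (11), this holds whenever $s_1\to1$.

For $i\ge2$, let $\pi_i=(\lambda_1/\lambda_i)^{1/(1-\beta)}$, and let $L=\sum_{i\ge2}\pi_i$. By (12),
$$\frac{x_i^{(j)}}{x_1^{(j)}}=\pi_i\Big(\frac{1-m_i^{(j)}}{e_j}\Big)^{\frac1{1-\beta}}. \tag{18}$$
Since $m_i\le1/2$ for $i\ge2$, summing over $i$ gives $L^{1-\beta}/2\le Z_j^{1-\beta}e_j\le L^{1-\beta}$. The first inequality shows that $L\to0$. The second, with (17), then shows that $\max_jZ_j\to0$.

Consequently $m_i^{(j)}\le Z_j^\beta\to0$ for $i\ge2$, and (18) yields
$$Z_j^{1-\beta}e_j\sim L^{1-\beta},\qquad \frac{x_i^{(j)}}{x_1^{(j)}}\sim\frac{\pi_i}{L}Z_j. \tag{19}$$
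By (11), also $s_i/s_1\sim(\pi_i/L)Z_0$. Let $c=\sum_{i\ge2}(\pi_i/L)^\beta$. By concavity $c\le N^{1-\beta}$, with equality when the small NSTs have equal shares. For every cell, and also for $j=0$ with $\mathbf x^{(0)}=\mathbf s$, we have
$$P_j\sim cZ_j^\beta,\qquad A(\mathbf x^{(j)})\sim1+P_j .$$

For any two cells, (19) gives $P_j^{1-\beta}e_j^\beta\sim P_k^{1-\beta}e_k^\beta$, and (17) gives $e_j^\beta\gtrsim P_j/c$. Hence
$$P_j^{2-\beta}\lesssim c\,P_k^{1-\beta}e_k^\beta, \tag{20}$$
with asymptotic equality if $e_j\sim Z_j$. The inequality also holds for $j=0$, since $Z_0\le\max_jZ_j$.

Let $a$ and $b$ be the smallest and the largest $P_j$ over the cells. By Lemma 3, $a\le P_0$. By (17) and (20),
$$b^{2-\beta}\lesssim\frac{ca}{(1+a)^\beta}. \tag{21}$$

Finally, (3) and (19) give $\lambda_1\omega_1^{(j)}\sim L^{1-\beta}t_jZ_j^{\beta-1}/(1+P_j)$. Substituting into $Z_0=\sum_j\omega_1^{(j)}Z_j\big/\sum_j\omega_1^{(j)}$, we obtain
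$$P_0^{-1/\beta}\sim\frac{\sum_jt_jh(P_j)}{\sum_jt_jP_j/(1+P_j)},\qquad h(P)=\frac{P^{1-1/\beta}}{1+P}. \tag{22}$$

**Step 2: upper bounds.** The right sides of (7)–(9) diverge, so it suffices to consider sequences along which the ratio in question diverges. Proposition 4 then gives $s_1\to1$, and Step 1 applies. Each bound below increases with $c$, so we may finish by using $c\le S^{1-\beta}$.

*Underestimate.* By Lemma 1 and (21),
$$\frac{\sigma^{(j)}}{\tilde\sigma^{(j)}}\lesssim\frac{1+b}{1+a}\lesssim1+\Big(\frac{ca}{(1+a)^2}\Big)^{\frac1{2-\beta}}\le1+\Big(\frac c4\Big)^{\frac1{2-\beta}} .$$

*Overestimate.* Let $Q=\tilde\sigma/\sigma\to\infty$ in a cell $k$. Then $\sigma\to0$, and (10) gives
$$P_0\sim Q\,(1+P_k)(1-\tilde\sigma)^{\beta-1}.$$
In particular $P_0/P_k\to\infty$. By (20) with $j=0$, this forces $Z_k=o(e_k)$. Since $1-\theta\sim(1-\beta)\sigma$, (17) then gives
$$e_k\sim(1-\beta)\,\frac{\tilde\sigma}{Q}\,\frac{P_k}{1+P_k}.$$
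Substituting both estimates into (20) with $j=0$ yields
$$Q^2\lesssim c\,(1-\beta)^\beta\,\frac{P_k}{(1+P_k)^2}\,\tilde\sigma^\beta(1-\tilde\sigma)^\eta .$$
The right side is largest at $P_k=1$ and $\tilde\sigma=\beta/d$. This gives the upper bound in (8).

*Total.* Scale the numbers of users so that $\sum_jt_j=1$. The predicted total $\tilde T=\sum_jt_j\tilde\sigma^{(j)}/\sigma^{(j)}$ tends to zero. By Lemma 1,
$$\tilde T\gtrsim\sum_jt_jr_j,\qquad r_j=\min\Big(1,\frac{1+P_0}{1+P_j}\Big).$$
Hence $r_*=\min_jr_j\to0$, which implies $b\to\infty$ and $r_*\sim(1+P_0)/b$. Also $\sum_jt_j/(1+P_j)\to0$, so the denominator in (22) tends to one.

Define $\varepsilon=\sum_jt_jh(P_j)/h(a)$. Then (22) reads $P_0\sim\varepsilon^{-\beta}a^{1-\beta}(1+a)^\beta$. Since $a\le P_j$ and $a\le P_0$,
$$\frac{h(P_j)}{h(a)}=\Big(\frac a{P_j}\Big)^{\frac1\beta-1}\frac{1+a}{1+P_j}\le\Big(\frac{1+a}{1+P_j}\Big)^{\frac1\beta}\le r_j^{1/\beta}.$$
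For $r\in[r_*,1]$, we have
$$r^{1/\beta}+r_*\le\big(1+r_*+r_*^{1/\beta-1}\big)\,r,$$
because the left side is convex and the inequality holds at both endpoints. Averaging over the cells gives $\varepsilon+r_*\lesssim\sum_jt_jr_j$. Therefore
$$\tilde T\gtrsim\varepsilon+X+Y,\qquad X=\frac1b,\qquad Y=\frac{a^{1-\beta}(1+a)^\beta}{\varepsilon^\beta b}. \tag{23}$$

Suppose that $\eta>1$. By (21), $a\gtrsim b^{2-\beta}/c$, so $\varepsilon^\beta X^{\eta-1}Y\gtrsim c^{\beta-1}$. The arithmetic–geometric mean inequality, with weights proportional to $\beta$, $\eta-1$ and $1$, gives
$$\varepsilon+X+Y\ge d\Big(\frac{\varepsilon^\beta X^{\eta-1}Y}{\beta^\beta(\eta-1)^{\eta-1}}\Big)^{\frac1d}\gtrsim d\,Y_0,\qquad Y_0=\big(\beta^\beta(\eta-1)^{\eta-1}c^{1-\beta}\big)^{-\frac1d}. \tag{24}$$

Suppose that $\eta\le1$. Eliminating $b$ by (21) gives
$$\varepsilon^\beta Y\gtrsim H(a):=\Big(\frac{(1+a)^{2-\eta}}{c\,a^{1-\eta}}\Big)^{\frac1{2-\beta}} .$$
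The same mean inequality, with weights proportional to $\beta$ and $1$, gives
$$\varepsilon+Y\gtrsim(1+\beta)\big(\beta^{-\beta}H(a)\big)^{\frac1{1+\beta}}. \tag{25}$$
The infimum of $H$ is attained at $a=1-\eta$ if $\eta<1$, and is approached as $a\to0$ if $\eta=1$. Taking reciprocals in (24) and (25) gives the upper bound in (9).

**Step 3: lower bounds.** We use Proposition 5, so $c=N^{1-\beta}\sim S^{1-\beta}$, and the equilibrium is unique once $S>\alpha^2$. In each case we prescribe $\theta^{(1)}$ and a bounded value of $P_1=N(z^{(1)})^\beta$. Then $Z_1=(P_1/c)^{1/\beta}\to0$, and Step 1 applies.

For given $S$, the value of $z^{(2)}$ determined by (5) has a positive limit as $\theta^{(2)}\to1$. We can therefore choose $\theta^{(2)}<1$ with $1-\theta^{(2)}\le Z_2/S^2$. Then $e_2\sim Z_2$, and both $\sigma^{(2)}$ and $\tilde\sigma^{(2)}\le K_S\sigma^{(2)}$ tend to zero. By (20) and (10),
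$$P_2^{2-\beta}\sim cP_1^{1-\beta}e_1^\beta,\qquad\frac{\sigma^{(2)}}{\tilde\sigma^{(2)}}\sim\frac{1+P_2}{1+P_0}. \tag{26}$$

*Underestimate.* Take $\theta^{(1)}=0$ and $P_1=1$, so that $e_1=1/2$. By (6), we can make $t_1/t_2$ so large that $P_0\to1$. Then (26) gives $\sigma^{(2)}/\tilde\sigma^{(2)}\sim(c/4)^{1/(2-\beta)}$.

*Overestimate.* Let $\phi=\beta/d$ and
$$Q_0=\tfrac12\big(c\,(1-\beta)^\beta\phi^\beta(1-\phi)^\eta\big)^{1/2},$$
which is asymptotic to the right side of (8). Take $P_1=1$, and choose $\theta^{(1)}$ so that $\sigma^{(1)}=\phi/Q_0$. Make $t_2/t_1$ so large that $P_0\sim P_2$.

Since $Z_1=c^{-1/\beta}=o(\sigma^{(1)})$, we have $e_1\sim(1-\beta)\sigma^{(1)}/2$. By (26), $P_0\to\infty$ and
$$\Big(\frac{\sigma^{(1)}P_0}2\Big)^{2-\beta}\sim\frac c4(1-\beta)^\beta\big(\sigma^{(1)}\big)^2=\Big(\frac{\phi}{(1-\phi)^{1-\beta}}\Big)^{2-\beta}.$$
By (10), $\tilde\sigma^{(1)}/(1-\tilde\sigma^{(1)})^{1-\beta}\sim\sigma^{(1)}P_0/2$. Hence $\tilde\sigma^{(1)}\to\phi$, and $\tilde\sigma^{(1)}/\sigma^{(1)}\sim Q_0$.

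*Total.* Take $\theta^{(1)}=0$, $P_1=a$, $t_1=\varepsilon$ and $t_2=1$, where $a$ and $\varepsilon\to0$ are chosen below. The total number of subscribers tends to one. Put $b=P_2$. By (26), relation (21) holds with asymptotic equality.

By (22), $P_0\lesssim(\varepsilon h(a))^{-\beta}$. Cell 1 is saturated, so it contributes exactly $\varepsilon$ to $\tilde T$. Thus (26) gives $\tilde T\lesssim\varepsilon+X+Y$, with $X$ and $Y$ as in (23).

If $\eta>1$, choose $\varepsilon=\beta Y_0$ and $a=\big((\eta-1)Y_0\big)^{\beta-2}/c$. Then $a$ is of order $c^{\eta/d-1}$ and tends to zero. It follows that $X\sim(\eta-1)Y_0$ and $Y\sim Y_0$. So $\tilde T\lesssim d\,Y_0$, which matches (24).

If $\eta\le1$, choose $a=1-\eta$ when $\eta<1$, and $a=1/\log S$ when $\eta=1$. Choose $\varepsilon=(\beta H(a))^{1/(1+\beta)}$. Then $Y\sim\varepsilon/\beta$. Moreover $X/Y\le\varepsilon^\beta a^{\beta-1}\to0$, because $\varepsilon$ decays as a power of $S$. This matches (25) at the infimum of $H$. ∎

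### I. Proof of Proposition 8

Fix $S$ and $\beta$, and let $z\to0$. The constants in $\asymp$ may now depend on both $S$ and $\beta$. In Proposition 5, take
$$z^{(2)}=z,\qquad\theta^{(2)}=1-z,\qquad\theta^{(1)}=0,\qquad t^{(1)}=t^{(2)}=1 .$$
By (5), $z^{(1)}\asymp\kappa\asymp z^{2-\beta}=o(z)$. Since $v^{(j)}\asymp(z^{(j)})^\beta$, (6) gives $z^{(0)}\asymp z^\beta(z^{(1)})^{1-\beta}$. Therefore both $z/z^{(0)}$ and $z^{(0)}/z^{(1)}$ diverge.

The first two claims follow from $\rho_2^{(j)}\asymp(z^{(j)})^\beta$ and $\tilde\rho_2\asymp(z^{(0)})^\beta$. Finally, $\Pi_2\ge\rho_2^{(2)}$, while $\tilde\Pi_2\le2K_S\tilde\rho_2$ by Proposition 3. Hence $\Pi_2/\tilde\Pi_2\to\infty$. ∎
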